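# Cumulants Attain the Efficiency Bound under Gaussian Measurement Error with Bounded or Gamma-Like Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants are unaffected by Gaussian noise, which makes them a standard tool for linear non-Gaussian models with measurement error. This paper asks how much information about the causal coefficients is lost by using only cumulants. We prove that none is lost if the independent sources are all bounded with infinite support, or all *gamma-like*, a class containing the exponential, gamma, Laplace, logistic and Gumbel laws. The Gaussian error is nondegenerate with unknown covariance, and there may be more sources than measurements, in pairwise distinct directions. At regular, identifiable parameter values, an optimally weighted cumulant estimator of slowly growing order is then semiparametrically efficient. For a given causal order, we obtain a test of conditional independence between a hidden variable and one predecessor, given its other predecessors. Under the same conditions, and for sources with densities, this test is locally most powerful among asymptotically unbiased tests.

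## 1 Introduction

In a linear Gaussian model, partial correlation gives a conditional independence (CI) test that is both valid and optimal. Measurement error destroys its validity, because conditioning on a noisy copy of a variable does not block the paths through that variable.

Work on measurement error in causal discovery has concentrated on identifiability [Zhang *et al.*, 2018; Dai *et al.*, 2022; Yang *et al.*, 2022]. Zhang *et al.* [2025] sought a replacement for partial correlation. They assume Gaussian errors, test rank constraints on higher-order cumulants, and suggest a vote among several orders. Their proposal raises two questions. How should the orders be combined? Could a method that does not use cumulants do better than every combination?

Answering them requires an efficiency theory for noisy independent component analysis (ICA). Efficient estimators are known for square ICA without noise [Chen and Bickel, 2006], where the sources can be recovered by unmixing. They are also known for regression on one latent variable with Gaussian errors [Bickel and Ritov, 1987], where that variable has a complete sufficient statistic. Neither device is generally available for several noisy sources. To our knowledge, no estimator has been proved efficient in that setting.

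The contributions are as follows.

- For bounded sources with infinite support, and for gamma-like sources, we determine the nuisance tangent space of noisy and possibly overcomplete ICA. It follows that the information in cumulants increases to the semiparametric bound (Theorem 1).
- At regular parameter values, we attain the bound without estimating any density (Theorem 2).
- Under these conditions, and for sources with densities, we give a locally optimal test of the CI relation associated with an edge of a candidate graph (Theorem 3). It does not assume faithfulness.

All proofs are in the Appendix.

## 2 Linear Non-Gaussian Measurement Error Model

Let the hidden variables satisfy $X=BX+s$ on a directed acyclic graph (DAG), and let $Y=X+e$ be measured. Nonzero measurement gains can be absorbed by rescaling $X$. Then $Y=(\mathrm{Id}-B)^{-1}s+e$. The following more general model also allows unmeasured confounders.

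**Definition 1.** We observe $n$ independent copies of
$$Y=A(\theta)s+e\in\mathbb R^d .$$
The $d\times m$ matrix $A(\theta)$ is a $C^2$ function of a finite-dimensional parameter $\theta$. Its columns $a_k(\theta)$ are nonzero and pairwise non-parallel. The sources $s_1,\dots,s_m$ are independent, nonconstant and non-Gaussian. Their laws $F_k$ are unknown, with moment generating functions finite near zero.

**Condition 1 (Gaussian error).** The error $e\sim N(c,\Sigma)$ is independent of $s$. Both $c$ and $\Sigma\succ0$ are unknown, and $\Sigma$ lies in a known linear space $\mathcal S$ of symmetric matrices.

Condition 1 is assumed throughout. The main choices of $\mathcal S$ are the diagonal matrices and all symmetric matrices.

**Definition 2 (Gamma-like source).** Let $K_k(z)=\log \mathbb Ee^{zs_k}$, let $D_k$ be the interior of its real domain, and put $\chi_k(w)=\sup_{x\in D_k}xw\in[0,\infty]$. The source $s_k$ is *gamma-like* if the following hold.

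1. It is self-decomposable: for each $\rho\in(0,1)$, it has the law of $\rho s_k$ plus an independent variable.
2. For each $\lambda\in(0,1)$, $K_k(z)=o(|z|^2)$ as $|z|\to\infty$ with $\operatorname{Re}z\in\lambda D_k$.
3. For some $b$ and every $\varepsilon>0$, there is $c_\varepsilon>0$ with $\Pr(|s_k-w|\le b)\ge c_\varepsilon e^{-(1+\varepsilon)\chi_k(w)}$ for all $w\in\mathbb R$.

Nonconstant self-decomposable variables have densities and are infinitely divisible [Sato, 1999], so $K_k$ is holomorphic on the strip over $D_k$. For the exponential law, $K_k(z)=-\log(1-z)$, and $\chi_k(w)$ is $w$ for $w\ge0$ and $\infty$ otherwise. The gamma, Laplace, logistic and Gumbel laws also qualify.

**Condition 2 (Sources).** Either **(B)** every true source is bounded and has infinite support, or **(G)** every true source is gamma-like.

Case (B) requires no smoothness. The uniform and exponential designs of [Zhang *et al.*, 2025] fall under (B) and (G), respectively.

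Write $\theta_0$ for the true parameter, $a_k=a_k(\theta_0)$, $P$ for the law of $Y$, $p$ for its density and $P_n$ for the empirical law. The norm of $L^2(P)$ is $\|\cdot\|$. A *path* perturbs the parameters to
$$\big(\theta_0+th,\ c+t\dot c,\ \Sigma+t\dot\Sigma,\ (1+tq_k)F_k\big),$$
with $\dot\Sigma\in\mathcal S$ and each $q_k$ bounded and centered. A path is differentiable in quadratic mean for the data $(s,Y)$, and hence for $Y$ [van der Vaart, 1998, Lemma 25.34]. Its score is the sum of
$$h^\top\dot\ell=\mathbb E\big[(\partial_hA\,s)^\top\Sigma^{-1}(e-c)\mid Y\big],$$
a score for $(c,\Sigma)$, and the terms $\mathbb E[q_k(s_k)\mid Y]$.

Let $\mathcal T\subset L^2(P)$ be the closed span of the constants and the scores with $h=0$. The efficient score $\tilde\ell$ is the projection of $\dot\ell$ on $\mathcal T^\perp$, and the efficient information is $I=P\tilde\ell\tilde\ell^\top$. If $I\succ0$, no regular estimator has asymptotic covariance below $I^{-1}$, and $N(0,I^{-1})$ gives the local minimax bound for all estimators. An estimator with influence function $I^{-1}\tilde\ell$ is regular and is called *efficient* [van der Vaart, 1998, Sections 25.3–25.4].

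**Objective.** Decide whether $I$ can be attained from sample cumulants alone.

## 3 Efficient Inference Under Measurement Error

We first measure the information in cumulants up to a fixed order (Sec. 3.1), and then let the order grow (Sec. 3.2).

### 3.1 Cumulants of Fixed Order

Let $L(\zeta)=\mathbb Ee^{\zeta\cdot Y}$, where the dot product is bilinear on $\mathbb C^d$. The cumulant generating function is
$$K(\zeta)=\log L(\zeta)=c\cdot\zeta+\tfrac12\zeta^\top\Sigma\zeta+\sum_k\sum_{j\ge1}\frac{\kappa_{kj}}{j!}(a_k\cdot\zeta)^j ,$$
where $\kappa_{kj}$ is the $j$-th cumulant of $s_k$.

**Definition 3 (Cumulant constraints).** For $j\ge3$, let $\mathcal N_j(\theta)$ be the span of the powers $(a_k(\theta)\cdot\zeta)^j$. For $j=2$, also include the forms $\zeta^\top S\zeta$ with $S\in\mathcal S$. For $j\le1$, take all forms of degree $j$. Put $\mathcal N(\theta)=\bigoplus_j\mathcal N_j(\theta)$, and omit the argument at $\theta_0$.

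Every homogeneous Taylor component of $K$ lies in $\mathcal N$, which gives one rank constraint for each order. To weight these constraints, let $\mathcal P_r$ be the polynomials of degree at most $r$. For a power series $u$, define
$$\|u\|_r=\sup\{|P[u(\partial)f]|:\ f\in\mathcal P_r,\ Pf^2\le1\}.$$
This depends only on the terms of $u$ of degree at most $r$. For series without constant term, it is the Mahalanobis norm for the asymptotic covariance of the sample cumulants; see (7). The information in optimally weighted cumulants of order at most $r$ is therefore the matrix $I_r$ given by
$$h^\top I_rh=\min_{u\in\mathcal N}\|\dot K_h-u\|_r^2,\qquad \dot K_h(\zeta)=\sum_kK_k'(a_k\cdot\zeta)\,(\partial_ha_k\cdot\zeta).$$

**Example 1 (A single slice can mislead).** Let $X_1=s_1$, $X_2=X_1+s_2$, $X_3=X_1+s_3$ and $X_4=X_2+X_3+s_4$. Then $X_1\perp\!\!\!\perp X_4\mid X_2,X_3$. The slice used by Zhang *et al.* [2025] has entries
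$$\operatorname{cum}(Y_i,Y_i,Y_j,Y_j)=\sum_k\kappa_{k4}A_{ik}^2A_{jk}^2 .$$
Its minor with rows $(1,2,3)$ and columns $(4,2,3)$ is $2\kappa_{14}\kappa_{24}\kappa_{34}$. The rank is thus generically three, whereas their Theorem 1 predicts two. We do not use that theorem.

**Example 2 (No fixed order suffices).** For any $r$, some bounded law with a density has the first $r$ Gaussian moments. To construct it, slightly smear the nodes of the $(r+1)$-point Gauss–Hermite rule and adjust the weights. If all sources have this law and $\mathcal S$ is unrestricted, then $I_r=0$.

### 3.2 Cumulants of All Orders

The *symbol* of $g\in L^2(P)$ is
$$u_g(\zeta)=\mathbb E[g(Y)e^{\zeta\cdot Y}]/L(\zeta),$$
defined near zero. It is the first-order change of $K$ produced by the score $g$.

**Theorem 1 (Cumulants carry all the information).** *Under Conditions 1 and 2, a function $g\in L^2(P)$ belongs to $\mathcal T$ if and only if every homogeneous component of $u_g$ belongs to $\mathcal N$. Consequently, the polynomials in $\mathcal T^\perp$ are dense in $\mathcal T^\perp$, and*
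$$I_r\uparrow I\qquad(r\to\infty).$$

**Remark 1.** Density of polynomials in $L^2(P)$ does not imply Theorem 1, since a dense subspace need not meet a closed subspace densely. The cumulant constraints only describe $g$ as a formal perturbation of the sources. Recovering that perturbation means undoing a Gaussian convolution, and the result need not be a measure. The theorem shows that such formal perturbations are nevertheless limits of actual ones.

**Condition 3 (Regularity).** The parameter set $\Theta$ is compact, with $\theta_0$ in its interior, and:

1. no other $\theta\in\Theta$ has the same set of lines $\{\mathbb Ra_k(\theta)\}_k$;
2. if $\partial_ha_k\in\mathbb Ra_k$ for all $k$, then $h=0$;
3. each $\dim\mathcal N_j(\theta)$ is constant near $\theta_0$.

Let $\hat K=\log P_ne^{\zeta\cdot Y}$, and define $\|\cdot\|_{n,r}$ by replacing $P$ with $P_n$ in $\|\cdot\|_r$. Choose orders $r=r_n\to\infty$ with $r_n\log r_n=o(\log n)$, and put
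$$Q_n(\theta)=\min_{u\in\mathcal N(\theta)}\|\hat K-u\|_{n,r}^2 .$$
Evaluating $Q_n$ is a linear least-squares problem in the sample cumulants. Let $\hat\theta$ minimize $Q_n$ over $\Theta$ to within $n^{-2}$.

**Theorem 2 (An efficient estimator).** *Under Conditions 1 and 3, $I_\infty=\lim_rI_r$ is positive definite and $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,I_\infty^{-1})$. If Condition 2 also holds, then $\hat\theta$ is efficient:*
$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\sqrt n\,P_n\tilde\ell+o_P(1).$$

The estimator does not need to know which case of Condition 2 holds.

## 4 Application to Causal Structure Learning

Let $\mathcal G$ be a DAG containing the true graph, such as the complete DAG of a causal order. Let $\theta$ list its coefficients, restricted to a box with the truth in its interior, and let $A=(\mathrm{Id}-B)^{-1}$. For an edge $i\to j$ of $\mathcal G$, consider
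$$\mathcal H_0:\quad X_i\perp\!\!\!\perp X_j\mid X_{Pa_{\mathcal G}(j)\setminus\{i\}} .$$

**Assumption 1.** The sources have densities. Moreover, either $\mathcal S$ is unrestricted, or $\mathcal S$ is the diagonal matrices and every vertex with a child in $\mathcal G$ has a nonzero outgoing coefficient.

**Algorithm 1 (CI test from cumulants of all orders).**

1. Compute the sample cumulants up to order $r_n$ and the norm $\|\cdot\|_{n,r_n}$.
2. Compute $W_n=n\big(\inf_{b_{ji}=0}Q_n-\inf Q_n\big)$.
3. Reject $\mathcal H_0$ if $W_n$ exceeds the $1-\alpha$ quantile of the $\chi^2_1$ law.

Local laws are obtained by following a path from a null law to $t=n^{-1/2}$. A test sequence is *asymptotically unbiased of level $\alpha$* if its rejection probability has limsup at most $\alpha$ along null paths, and liminf at least $\alpha$ along all other paths.

**Theorem 3 (Validity and optimality).** *Suppose Condition 1 and Assumption 1 hold.*

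1. *$\mathcal H_0$ is equivalent to $b_{ji}=0$. Under $\mathcal H_0$, $W_n\Rightarrow\chi_1^2$. Otherwise $W_n/n$ is bounded away from zero in probability.*
2. *Suppose the null law also satisfies Condition 2, and let $v$ be the diagonal entry of $I^{-1}$ for $b_{ji}$. Along any path with $b_{ji}=\delta/\sqrt n$, the power tends to*
$$\Pr\big(|N(\delta/\sqrt v,1)|>z_{\alpha/2}\big).$$
*No asymptotically unbiased test of level $\alpha$, whatever statistics it uses, has greater limiting power.*

By part 1, keeping exactly the edges with $W_n>\log n$ recovers the true graph with probability tending to one.

## 5 Related Works

The semiparametric theory of noiseless square ICA is due to Amari and Cardoso [1997] and Chen and Bickel [2006]. Bickel and Ritov [1987] and van der Vaart [1996] treat one latent regressor with Gaussian errors. Cumulant and Fourier estimators for noisy or overcomplete models are given by Bonhomme and Robin [2009], Erickson *et al.* [2014] and Goyal *et al.* [2014].

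Optimal weighting is efficient relative to the moment restrictions that are imposed [Chamberlain, 1987]; Mesters and Zwiernik [2024] use it with cumulant restrictions. Theorem 1 shows that, under Condition 2, the full independence model contains no further first-order information. Recently, Balanov *et al.* [2026] proved near-efficiency of moment methods in parametric models at low signal-to-noise ratio, and Tang *et al.* [2026] studied efficient residual correlation tests in Gaussian additive noise models. Here the noise level is fixed, the source laws are nonparametric, and the tested variables are hidden.

For bounded sources, our proof uses the Bargmann transform and leads to a weighted, multivariate form of a question of Newman and Shapiro [1966]: do the polynomial or exponential multiples of an entire function approximate all its entire multiples in Fock space? Belov and Borichev [2020] showed that the general answer is negative, and gave positive results in one variable under growth restrictions. We prove the form needed here directly. For gamma-like sources, we use the classical Ornstein–Uhlenbeck semigroup of a self-decomposable law [Sato, 1999].

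## 6 Conclusion

For the two source classes in Condition 2, cumulants of all orders attain the semiparametric bound under Gaussian measurement error. At regular parameter values they yield efficient estimators and locally optimal CI tests.

The results are asymptotic, in fixed dimension, and minimizing $Q_n$ is a nonconvex problem. We have not proved $I_\infty=I$ for other sources, or for models that mix the two classes. With diagonal $\mathcal S$, Assumption 1 excludes null hypotheses under which vertex $i$ becomes childless. Taking $\mathcal S$ unrestricted covers those hypotheses, with optimality relative to that larger model.

## Appendix: Proofs

Constants $C,c>0$ may change from line to line. Spaces are complexified where necessary. In A.1–A.3, an affine change of $Y$ makes $e$ standard normal.

### A.1 Two Lemmas

If $u_g=0$, then $g=0$. Indeed, $\mathbb E[ge^{\zeta\cdot Y}]$ is holomorphic on a tube around $i\mathbb R^d$, so the Fourier transform of $gp$ vanishes.

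**Lemma 1.** *If $g_l\in\mathcal T$ is a bounded sequence, $g\in L^2(P)$, and $u_{g_l}\to u_g$ pointwise near zero, then $g\in\mathcal T$.*

*Proof.* Any weak limit point lies in $\mathcal T$ and has symbol $u_g$. ∎

**Lemma 2.** *Assume Condition 2, and let $Y_{-k}=Y-a_ks_k$. If $\psi\perp\mathcal T$, then $\mathbb E\psi(Y_{-k}+xa_k)=0$ for all real $x$. Moreover, every $u\in\mathcal N$ is the symbol of an element of $\mathcal T$.*

*Proof.* Put $M_x=\exp(x\,a_k\cdot e-x^2|a_k|^2/2)$, an entire $L^2$-valued function of $x$. Choose $x_0$ with $\mathbb E|\psi(Y_{-k}+x_0a_k)|^2<\infty$. A Gaussian change of measure gives
$$\mathbb E\psi(Y_{-k}+xa_k)=\mathbb E[\psi(Y_{-k}+x_0a_k)M_{x-x_0}],$$
so the left side extends to an entire function of $x$. It vanishes $F_k$-almost everywhere, because $\mathbb E[\psi\mid s_k]=0$. The support of $F_k$ has an accumulation point, so it vanishes identically.

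Averaging over $s_k$ gives $\mathbb E[\psi(Y)M_x]=\mathbb E\psi(Y+xa_k)=0$. Thus $\mathbb E[M_x\mid Y]\in\mathcal T$, and its symbol is $e^{x\,a_k\cdot\zeta}$. Differentiating at $x=0$ gives all powers of $a_k\cdot\zeta$. The scores for $(c,\Sigma)$ have symbols $\dot c\cdot\zeta+\frac12\zeta^\top\dot\Sigma\zeta$, which supply the rest of $\mathcal N$. ∎

The symbol of $\mathbb E[q(s_k)\mid Y]$ is a function of $a_k\cdot\zeta$, and the Taylor coefficients of $u_g$ are continuous in $g$. This proves the "only if" part of Theorem 1.

For the converse, subtract a score for $(c,\Sigma)$. We may then assume that the component of $u_g$ of each degree $j$ has the form
$$\sum_kc_{kj}(a_k\cdot\zeta)^j. \tag{1}$$
We show that $g\in\mathcal T$, separately in cases (B) and (G).

### A.2 Bounded Sources

Rescale the sources so that $|a_k|=1$. Put
$$\Phi_k(z)=\mathbb Ee^{zs_k},\qquad \Psi_k(\zeta)=\prod_{l\ne k}\Phi_l(a_l\cdot\zeta),\qquad U_g(\zeta)=e^{-\zeta\cdot\zeta/2}\,\mathbb E[ge^{\zeta\cdot Y}].$$
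These functions are entire. We have $\Phi_k(0)=1$ and $|\Phi_k(z)|\le e^{C|z|}$. By Cauchy–Schwarz, $|U_g(\zeta)|\le\|g\|e^{|\zeta|^2/2+C|\zeta|}$.

**Step 1: an equivalent norm.** Write $p(y)=(2\pi)^{-d/2}e^{-|y|^2/2+\Lambda(y)}$, where $\Lambda(y)=\log\mathbb Ee^{y\cdot As-|As|^2/2}$. The function $\Lambda$ is Lipschitz because $As$ is bounded. Let
$$\omega(\zeta)=e^{-|\zeta|^2-\Lambda(2\operatorname{Re}\zeta)}.$$
For any $f\in L^2(P)$, Plancherel's theorem in $\operatorname{Im}\zeta$ gives
$$\int_{\mathbb C^d}|U_f|^2\omega=(2\pi)^d\int|f|^2p^2e^{|y|^2/2}\Big(\int e^{-|2x-y|^2/2-\Lambda(2x)}dx\Big)dy\asymp\|f\|^2, \tag{2}$$
because the inner integral is comparable to $e^{-\Lambda(y)}$. Hence $U(\mathcal T)$ is closed in $L^2(\omega)$.

The likelihood ratio of $Y_{-k}+xa_k$ to $Y$ grows at most exponentially, so it lies in $L^2(P)$. By Lemma 2 it lies in $\mathcal T$. Its transform is $e^{x\,a_k\cdot\zeta}\Psi_k$. Differentiating in $x$ yields
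$$(a_k\cdot\zeta)^j\,\Psi_k\in U(\mathcal T)\qquad(j\ge0). \tag{3}$$

**Step 2: the formal components are entire.** Fix $\tau<1$ with $|a_k\cdot a_l|<\tau$ for $k\ne l$. Evaluate (1) at $a_1,\dots,a_m$. The matrix $((a_k\cdot a_l)^j)_{k,l}$ tends to the identity, so Cauchy's estimates give $|c_{kj}|\le C^{j+1}$. Thus $H_k(z)=\Phi_k(z)\sum_jc_{kj}z^j$ is holomorphic near zero, and there
$$U_g(\zeta)=\sum_kH_k(a_k\cdot\zeta)\Psi_k(\zeta).$$
For real $v$ with $a_k\cdot v=1$ and $|a_l\cdot v|<\tau$ for $l\neq k$, this reads
$$H_k(z)\Psi_k(zv)=U_g(zv)-\sum_{l\ne k}H_l(z\,a_l\cdot v)\Psi_l(zv). \tag{4}$$
If every $H_l$ is holomorphic for $|z|<R$, then (4) continues $H_k$ meromorphically to $|z|<R/\tau$. Each $a_l\cdot v$ with $l\neq k$ is nonconstant on the hyperplane $a_k\cdot v=1$. So, for any given $z$, some admissible $v$ has $\Psi_k(zv)\ne0$. There are therefore no poles, and by iteration every $H_k$ is entire.

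**Step 3: growth and separation.** Let $N(R)=\max_k\sup_{|z|\le R}\log^+|H_k(z)|$. Use (4) with $v=a_k$ on the circle of radius $R'=R+\sqrt R$, for large $R$. The logarithm of the modulus of its right side is at most $\max\{R'^2/2,N(\tau R')\}+CR$.

By Jensen's formula, the mean of $\log^-|\Psi_k(za_k)|$ on this circle is at most $CR$. The Poisson kernel at points of $|z|\le R$ is at most $C\sqrt R$. Subharmonicity of $\log|H_k|$ gives, for a fixed $\tau'\in(\tau,1)$,
$$N(R)\le\max\{R^2/2,\ N(\tau'R)\}+CR^{3/2}.$$
Iterating, we obtain
$$\log|H_k(z)|\le|z|^2/2+C(1+|z|^{3/2}). \tag{5}$$

The lines $\mathbb Ca_k$ are distinct. By compactness there is $\tau''<1$ such that each $\zeta$ satisfies $|a_k\cdot\zeta|>\tau''|\zeta|$ for at most one $k$. For every other index $l$, (5) gives $|H_l(a_l\cdot\zeta)\Psi_l|^2\omega\le Ce^{-c|\zeta|^2}$. Hence, everywhere,
$$|H_k(a_k\cdot\zeta)\Psi_k|^2\omega\le2|U_g|^2\omega+Ce^{-c|\zeta|^2}.$$
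Each summand of $U_g$ therefore belongs to $L^2(\omega)$.

**Step 4: dilations stay bounded.** Fix $k$ and write $F(\zeta)=H_k(a_k\cdot\zeta)$. The zeros of $\Psi_k$ prevent a direct comparison of the weight $|\Psi_k|^2\omega$ with its dilates, so we first smooth the weight.

Let $\nu_b$ be the uniform probability measure on the ball of radius $b\ge1$ in $\mathbb C^d$. Put $\varphi=\log|\Psi_k|*\nu_b$ and $\tilde\omega=e^{2\varphi}\omega$. Subharmonicity gives $|\Psi_k|^2\omega\le\tilde\omega$ and $\log|F|\le\log|F|*\nu_b$. Also $\log\omega\le\log\omega*\nu_b+C_b$. Jensen's inequality then yields
$$|F|^2\tilde\omega\le e^{C_b}\,\big(|F\Psi_k|^2\omega\big)*\nu_b,$$
so $\int|F|^2\tilde\omega<\infty$.

Let $R=|\zeta|\ge b$. By Jensen's formula, each $\Phi_l$ has at most $CR$ zeros $z_i$ in $|z|\le4R$. The differentiated Poisson–Jensen formula gives
$$|\Phi_l'(z)/\Phi_l(z)|\le C+\sum_i|z-z_i|^{-1}\qquad(|z|\le2R).$$
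The image of $\nu_b$ under $\zeta\mapsto a_l\cdot\zeta$ has density at most $C/b^2$ on a disc of radius $b$. Each term $|z-z_i|^{-1}$ therefore averages to at most $C/b$. Thus $|\nabla\varphi(\zeta)|\le C|\zeta|/b$, with $C$ independent of $b$.

Fix $b$ large. Outside a ball, the factor $e^{-|\zeta|^2}$ then makes $\tilde\omega$ decrease along rays. Since $\tilde\omega$ is positive and continuous, $\tilde\omega(\zeta/\rho)\le C\tilde\omega(\zeta)$ for all $\zeta$ and $0<\rho\le1$. A change of variables gives
$$\sup_{1/2\le\rho<1}\int|F(\rho\zeta)\Psi_k(\zeta)|^2\omega\le C\int|F|^2\tilde\omega<\infty. \tag{6}$$

**Step 5: conclusion.** Fix $\rho<1$. By (5) and Cauchy's estimates, the Taylor polynomials of $H_k(\rho z)$ are all bounded by $Ce^{\beta|z|^2/2}$ for some $\beta<1$. By (3) and dominated convergence,
$$\sum_kH_k(\rho\,a_k\cdot\zeta)\Psi_k=U_{g_\rho}\quad\text{for some }g_\rho\in\mathcal T .$$
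By (2) and (6), $g_\rho$ stays bounded as $\rho\uparrow1$. Its symbol tends to $u_g$, so Lemma 1 gives $g\in\mathcal T$. ∎

### A.3 Gamma-Like Sources

Let $\Omega=\{x\in\mathbb R^d:a_k\cdot x\in D_k\text{ for all }k\}$ and $T_\lambda=\{\zeta:\operatorname{Re}\zeta\in\frac\lambda2\Omega\}$. For $\lambda<2$, we have $L(\zeta)=\exp(\zeta\cdot\zeta/2+o(|\zeta|^2))$ on $T_\lambda$. By Cauchy–Schwarz, $u=u_g$ is holomorphic on $T_1$, and on each $T_\lambda$ with $\lambda<1$,
$$|u(\zeta)|\le\|g\|\frac{L(2\operatorname{Re}\zeta)^{1/2}}{|L(\zeta)|}\le C_\varepsilon e^{(1+\varepsilon)|\zeta|^2/2}\qquad(\varepsilon>0).$$

**Step 1: from symbols to scores.** Let $\lambda>1$ and $0<\beta<1$. Let $\mathcal B$ be the Banach space of holomorphic functions $v$ on $T_\lambda$ with $\|v\|_{\mathcal B}=\sup|v|e^{-\beta|\zeta|^2/2}<\infty$. We claim that each $v\in\mathcal B$ is the symbol of a function $Sv\in L^2(P)$, with $\|Sv\|\le C\|v\|_{\mathcal B}$.

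Decreasing $\lambda$ if necessary, assume $\lambda(1+\beta)<2$. Define
$$f(y)=(2\pi)^{-d}\int(vL)(x+it)\,e^{-(x+it)\cdot y}\,dt .$$
The integrand has Gaussian decay in $t$, so the integral does not depend on $x\in\frac\lambda2\Omega$. Also
$$|f(y)|\le C_\varepsilon\|v\|_{\mathcal B}\,e^{-x\cdot y+(1+\beta+\varepsilon)|x|^2/2}.$$
Taking $\varepsilon$ small and optimizing over $x$ gives $|f|\le C\|v\|_{\mathcal B}e^{-\lambda\Gamma/2}$, where, by convex duality,
$$\Gamma(y):=\sup_{x\in\Omega}\big(x\cdot y-\tfrac12|x|^2\big)=\inf_{w\in\mathbb R^m}\Big(\sum_k\chi_k(w_k)+\tfrac12|y-Aw|^2\Big).$$
In the mixture defining $p$, restrict to the event that $|s_k-w_k|\le b$ for all $k$. Definition 2(3) then gives $p\ge c_\varepsilon e^{-(1+\varepsilon)\Gamma}$. Since $0$ is interior to $\Omega$, $\Gamma(y)\ge c|y|-C$. For $\varepsilon<\lambda-1$ it follows that $\int|f|^2/p\le C\|v\|_{\mathcal B}^2$. Fourier inversion shows that $Sv=f/p$ has symbol $v$.

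**Step 2: smoothing the symbol.** Fix $\rho_0\in(0,1)$. Choose $\lambda>1$, $\varepsilon>0$ and $\beta$ with $\lambda\rho_0<1$ and $(1+\varepsilon)\rho_0^2<\beta<1$. For small $\sigma>0$, define the entire function
$$u_\sigma(\zeta)=(2\pi\sigma^2)^{-d/2}\int u(it)\,e^{(\zeta-it)\cdot(\zeta-it)/(2\sigma^2)}\,dt .$$
Let $G$ be standard normal and $\zeta_0\in T_{\lambda\rho_0}$. Shifting the contour to real part $\operatorname{Re}\zeta_0$ gives $u_\sigma(\zeta_0)=\mathbb Eu(\zeta_0+i\sigma G)$. For every $w\in\mathbb C^d$, the same shift gives
$$|u_\sigma(\zeta_0+w)|\le e^{|w|^2/(2\sigma^2)}\,\mathbb E|u(\zeta_0+i\operatorname{Im}w+i\sigma G)|\le Ce^{(1+\varepsilon)|\zeta_0|^2/2+C_\sigma|w|^2},$$
with $C$ independent of small $\sigma$.

Take $\zeta_0=\rho_1\zeta$ and $w=(\rho-\rho_1)\zeta$, where $\zeta\in T_\lambda$ and $\rho_1\in[0,\rho_0]$. The bound shows that $\rho\mapsto u_\sigma(\rho\,\cdot)$ is bounded in $\mathcal B$ on a complex neighborhood of $[0,\rho_0]$. This map is pointwise holomorphic, so Cauchy's estimates make it holomorphic into $\mathcal B$.

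Its Taylor coefficients at $\rho=0$ are the homogeneous components of $u_\sigma$, and these lie in $\mathcal N$. To see this, let $q$ be a form of degree $j$ that vanishes at every $a_k$. By (1), $q(\partial)u=0$ near zero, hence on $T_1$. Therefore $q(\partial)u_\sigma=0$. Since $q(\partial)(a\cdot\zeta)^j=j!\,q(a)$, a form of degree $j$ annihilated by all such $q(\partial)$ is a combination of the $(a_k\cdot\zeta)^j$.

Lemma 2 and analytic continuation in $\rho$ now give $S[u_\sigma(\rho_0\,\cdot)]\in\mathcal T$. The bound with $w=0$ is uniform in $\sigma$. Letting $\sigma\to0$ in Lemma 1 gives $S[u(\rho_0\,\cdot)]\in\mathcal T$.

**Step 3: conclusion.** The sources and $e$ are self-decomposable. We may therefore realize $Y=\rho_0Y'+Y''$, where $Y'\sim P$ is independent of $Y''$. The function $\mathbb E[g(Y')\mid Y]$ has symbol $u(\rho_0\,\cdot)$ and norm at most $\|g\|$. It equals $S[u(\rho_0\,\cdot)]$. Letting $\rho_0\uparrow1$ in Lemma 1 gives $g\in\mathcal T$. ∎

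### A.4 End of the Proof of Theorem 1

Define $J_ru\in\mathcal P_r$ by $P[f\,J_ru]=P[u(\partial)f]$ for all $f\in\mathcal P_r$. Then $\|J_ru\|=\|u\|_r$. Since
$$P[u(\partial)y^\alpha]=\partial^\alpha(uL)(0),$$
the map $J_r$ is bijective on polynomials of degree at most $r$, and $J_ru_g$ is the projection of $g$ on $\mathcal P_r$.

Let $\mathcal E_r=\mathcal P_r\ominus J_r\mathcal N$, with orthogonal projection $E_r$. A function $g$ is orthogonal to $\mathcal E_r$ exactly when the components of $u_g$ through degree $r$ lie in $\mathcal N$. So the spaces $\mathcal E_r$ increase and lie in $\mathcal T^\perp$.

Gaussian integration by parts shows that $h^\top\dot\ell$ has symbol $\dot K_h$. With $\tilde\ell_r=E_r\dot\ell$, we thus have $I_r=P\tilde\ell_r\tilde\ell_r^\top$. The increasing projections $\tilde\ell_r$ converge in $L^2(P)$ to a limit $\tilde\ell_\infty$. So far this subsection has not used Condition 2.

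Under Condition 2, A.1–A.3 show that $(\bigcup_r\mathcal E_r)^\perp=\mathcal T$. Hence $\bigcup_r\mathcal E_r$ is dense in $\mathcal T^\perp$, $\tilde\ell_\infty=\tilde\ell$ and $I_r\uparrow I$. ∎

### A.5 Proof of Theorem 2

Truncate all series at degree $r$. Let $|\cdot|$ be the sum of the absolute values of the coefficients, and let $\operatorname{dist}_r$ denote distance in $\|\cdot\|_r$. Write $\epsilon_n$ for any quantity that is $O_P(r^{Cr}n^{-1/2})$. By the choice of $r_n$, $r^{Cr}=n^{o(1)}$.

**Step 1: sampling errors.** The density $p$ is bounded below on the unit cube, and $P|Y|^j\le(Cj)^j$. Expanding in Legendre polynomials on the cube shows that $|\cdot|$ and $\|\cdot\|$ are equivalent on $\mathcal P_r$ within a factor $r^{Cr}$. The Taylor coefficients of $L$ and $1/L$ grow at most geometrically, so the same holds for $|\cdot|$ and $\|\cdot\|_r$.

By Chebyshev's inequality, the sample moments through degree $2r$ have total error $\epsilon_n$. Hence $\|u\|_{n,r}=(1+\epsilon_n)\|u\|_r$, uniformly in $u$.

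Define $Z_n\in\mathcal P_r$ by $P[fZ_n]=(P_n-P)f$ for $f\in\mathcal P_r$, and put $V=P_ne^{\zeta\cdot Y}/L-1$. Then $J_rV=Z_n$ and $|V|=\epsilon_n$. The coefficient norm is submultiplicative and $\hat K-K=\log(1+V)$, so
$$\|J_r(\hat K-K)-Z_n\|=\epsilon_n^2 . \tag{7}$$

**Step 2: positivity.** Marcinkiewicz's theorem states that a polynomial cumulant generating function has degree at most two. So for each $k$ we can choose $j_k>2m$ with $\kappa_{kj_k}\ne0$. Put $r_0=\max_kj_k$.

Suppose $h^\top I_{r_0}h=0$. Fix $k$ and $b\perp a_k$. For $l\ne k$, choose $\xi_l\perp a_l$ with $\xi_l\cdot a_k\ne0$. The form
$$q(y)=(b\cdot y)(a_k\cdot y)^{j_k-2m+1}\prod_{l\ne k}(\xi_l\cdot y)^2$$
has degree $j_k$ and vanishes at every column, so $q(\partial)$ annihilates $\mathcal N_{j_k}$. Its gradient vanishes at $a_l$ for $l\neq k$, and is a nonzero multiple of $b$ at $a_k$.

Applying $q(\partial)$ to the degree-$j_k$ component of $\dot K_h$ gives $\kappa_{kj_k}\,b\cdot\partial_ha_k=0$. Condition 3(2) forces $h=0$. Thus $I_\infty\succeq I_{r_0}\succ0$.

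**Step 3: linearization.** For $j\ge m+2$, the form $(a_k\cdot y)^{j-m+1}\prod_{l\ne k}(\xi_l\cdot y)$ similarly extracts $c_k$ from $u=\sum_lc_l(a_l\cdot\zeta)^j$. This gives $|c_k|\le C^j|u|$, and the same bound holds uniformly over $\theta\in\Theta$. For the finitely many smaller degrees, Condition 3(3) makes $\mathcal N_j(\theta)$ locally Lipschitz in $\theta$.

Consequently, for $\theta=\theta_0+h$ near $\theta_0$, the $\|\cdot\|_r$-orthogonal projections on $\mathcal N(\theta)$ and $\mathcal N$ differ by at most $r^{Cr}|h|$.

Let $K^\theta$ be $K$ with $a_k(\theta)$ in place of $a_k$. Then $K^\theta\in\mathcal N(\theta)$ and $K^\theta=K+\dot K_h+O(r^{Cr}|h|^2)$. Subtract $K^\theta$ and then replace $\mathcal N(\theta)$ by $\mathcal N$. For every polynomial $z$, this gives
$$\Big|\operatorname{dist}_r(K+z,\mathcal N(\theta))-\|E_rJ_rz-h^\top\tilde\ell_r\|\Big|\le r^{Cr}|h|\big(|h|+\|z\|_r\big). \tag{8}$$

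**Step 4: localization.** By the same extraction, the $j_k$-th powers of at most $2m$ pairwise non-parallel linear forms are linearly independent. If the degree-$j_k$ component of $K$ lies in $\mathcal N_{j_k}(\theta)$, then $a_k$ must be parallel to a column of $A(\theta)$. By Condition 3(1), this holds for all $k$ only at $\theta_0$.

The spaces $\mathcal N_{j_k}(\theta)$ vary continuously on the compact set $\Theta$. Together with (8) for $r=r_0$ and $z=0$, this gives $\operatorname{dist}_{r_0}(K,\mathcal N(\theta))\ge c|\theta-\theta_0|$ on $\Theta$. The norms increase with $r$, so Step 1 yields
$$Q_n(\theta)^{1/2}\ge c|\theta-\theta_0|-\epsilon_n\quad\text{uniformly on }\Theta,\qquad Q_n(\theta_0)^{1/2}=\epsilon_n . \tag{9}$$
In particular, $|\hat\theta-\theta_0|=\epsilon_n$.

**Step 5: expansion.** By (7) and (8), uniformly for $|h|\le n^{-2/5}$,
$$Q_n(\theta_0+h)=\|E_rZ_n\|^2-2h^\top P_n\tilde\ell_r+h^\top I_rh+O_P(n^{-6/5+o(1)}). \tag{10}$$
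Thus $\hat\theta-\theta_0=I_r^{-1}P_n\tilde\ell_r+o_P(n^{-1/2})$. The centered vector $\sqrt nP_n(\tilde\ell_r-\tilde\ell_\infty)$ has variance tending to zero, and $I_r\to I_\infty$. The central limit theorem gives the first assertion. Under Condition 2, $\tilde\ell_\infty=\tilde\ell$, which gives the second. ∎

### A.6 Proof of Theorem 3

**Regularity.** In a topological order of $\mathcal G$, $A$ is unit lower triangular. Its column lines therefore determine $A$, and hence $B$. If $\partial_ha_k\in\mathbb Ra_k$, its zero $k$-th entry forces $\partial_ha_k=0$. This proves Conditions 3(1) and 3(2).

For $j\ge3$, $\dim\mathcal N_j=d$. If $\mathcal S$ is unrestricted, $\dim\mathcal N_2$ is constant. If $\mathcal S$ is diagonal, the matrices $a_ka_k^\top$ for vertices with a nonzero outgoing coefficient are independent modulo $\mathcal S$. Indeed, in any nontrivial combination, the row of the earliest such vertex has a nonzero off-diagonal entry. The remaining $a_ka_k^\top$ are diagonal. Assumption 1 thus gives Condition 3(3).

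**Part 1.** Put $S=Pa_{\mathcal G}(j)\setminus\{i\}$. If $b_{ji}=0$, then $\mathcal H_0$ holds because $s_j$ is independent of $(X_i,X_S)$. Conversely, under $\mathcal H_0$, $\mathbb E[X_j\mid X_i,X_S]$ is a function of $X_S$, and so is $b_{ji}X_i$. Since $(X_i,X_S)$ has a density, $b_{ji}=0$.

Under the null, (9) localizes both minimizations, and (10) gives
$$W_n=(\sqrt nP_n\psi)^2/P\psi^2+o_P(1),$$
where $\psi$ is the $b_{ji}$-coordinate of $I_\infty^{-1}\tilde\ell_\infty$. Hence $W_n\Rightarrow\chi_1^2$. Under a fixed alternative, the claim follows from (9).

**Part 2.** We use the standard limit-experiment argument [Choi *et al.*, 1996]. By Theorem 1, $\psi$ is now a coordinate of $I^{-1}\tilde\ell$. It lies in the closure of the path scores, and $P\psi^2=v$. A path with score $g$ and derivative $\delta$ in $b_{ji}$ has $P[\psi g]=\delta$. Le Cam's third lemma gives the stated power.

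Let $\delta\ne0$. The function $g-\delta\psi/v$ lies in the closure of the path scores and is orthogonal to $\psi$. It is therefore a limit of scores $g_0$ of null paths, and $\|g-g_0\|\to|\delta|/\sqrt v$.

For each such $g_0$, the local laws with scores $g_0+t(g-g_0)$, $t\in\mathbb R$, converge to the Gaussian shift experiment $N(t\|g-g_0\|,1)$. Every subsequential limit of power functions is the power function of a test in this experiment [van der Vaart, 1998, Theorem 15.1]. For an asymptotically unbiased sequence, that test is unbiased of level $\alpha$ for $t=0$. Its power at $t=1$ is at most that of the two-sided normal test. Letting $\|g-g_0\|\to|\delta|/\sqrt v$ completes the proof. ∎
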